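\documentclass[10pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\matA}{\mathbf{A}}
\newcommand{\matI}{\mathbf{I}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\xs}{\mathbf{x}^{\star}}
\newcommand{\db}{\mathbf{d}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\rb}{\mathbf{r}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\Expect}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\ANormS}[1]{\|#1\|_{\matA}^{2}}
\newcommand{\TNormS}[1]{\|#1\|_{2}^{2}}

\begin{document}

\title{Asynchronous Randomized Gauss-Seidel:\\ A Short Proof of the Convergence Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An asynchronous linear solver lets each processor compute its update from an
outdated copy of the iterate. Avron, Druinsky and Gupta bounded the
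convergence rate of such a solver, asynchronous randomized Gauss-Seidel, for
all symmetric positive definite matrices. Their proof needs estimates in both
directions, including one showing that the error cannot decrease too quickly,
and it accounts separately for the updates that straddle two blocks of
iterations.

We give a shorter proof of their main theorem, with the same hypotheses and
constants, that needs neither ingredient. Its central step is a weighted
average of two immediate bounds on a standard potential. The contribution of
the delays cancels in the average, and what remains is the recurrence of the
synchronous method. The same argument replaces the infinity norm of the matrix
by its largest eigenvalue, and gives a linear rate that is free of the additive
error term in the original bound.
\end{abstract}

\section{Introduction}

Processors that never wait for one another must sometimes work with stale data,
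and an update computed from stale data can increase the error. A convergence
analysis of an asynchronous solver has to show that these setbacks are
outweighed by the progress made. Avron, Druinsky and Gupta~\cite{ADG15} did so
for randomized Gauss-Seidel. Their main theorem (Theorem~2 in the arXiv version)
concerns consistent reads and unit step-size. It asserts that an initial block
of iterations reduces the expected error by an explicit factor, and it bounds
the error after any number of further blocks, with no synchronization between
them.

The synchronous method is analyzed in two lines: each step gains a fixed
fraction of the current error, so the error decays geometrically. With delays,
the gain is a fraction of the error of the iterate that was \emph{read}, and
that error might be much smaller than the current one. In~\cite{ADG15} this
possibility is excluded by a second analysis, which bounds the error from
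below.

We observe that there is no need to exclude it. If the iterate that was read
has a small error, then a suitable decreasing potential has already dropped,
and if it has a large error, then the potential drops now. One inequality,
\eqref{eq:key} below, covers both cases. It shows that the potential, shifted
by a constant, obeys the synchronous recurrence. Both assertions of the theorem
are then read off from the solution of that recurrence. The proof is
self-contained, and uses no result from~\cite{ADG15}.

Section~\ref{sec:related} describes earlier work and what we borrow from it.
Sections~\ref{sec:rgs} and~\ref{sec:model} recall the synchronous and
asynchronous iterations. The theorem and its proof are in
Section~\ref{sec:main}. Section~\ref{sec:step} treats other step-sizes, and
Section~\ref{sec:conclusions} concludes.

\subsection*{Setup and Notation}

Let $\matA\in\R^{n\times n}$, $n\geq2$, be symmetric positive definite. As
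in~\cite{ADG15}, it is scaled to have unit diagonal. Its extreme eigenvalues are
$\lmin$ and $\lmax$, and $\kappa=\lmax/\lmin$. We abbreviate
\[
\mu=\frac{\lmin}{n}\,,\qquad\delta=1-\frac{\lmax}{n}\,.
\]
The eigenvalues are positive and sum to $n$, so $0<\delta\leq1-\mu<1$. Given
$\bb\in\R^{n}$, let $\xs=\matA^{-1}\bb$. We write
$\ANormS{\x}=\x^{\top}\matA\x$, and for random iterates $\x_{0},\x_{1},\dots$
that start from a fixed vector $\x_{0}$ we put
\[
E_{m}=\Expect{\ANormS{\x_{m}-\xs}}\,.
\]
The directions $\db_{0},\db_{1},\dots$ are independent and uniformly
distributed over the columns of the identity matrix $\matI$. Thus
$\db_{j}^{\top}\matA\db_{j}=1$ and $\Expect{\db_{j}\db_{j}^{\top}}=\matI/n$.

\section{\label{sec:related}Related Work}

Asynchronous relaxation goes back to Chazan and Miranker~\cite{CM69}, and
Frommer and Szyld~\cite{FS00} survey the classical theory. The method studied
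in~\cite{ADG15} runs the randomized iteration of Leventhal and
Lewis~\cite{LL10} in the shared-memory model of Niu et al.~\cite{NRRW11}.

The proof in~\cite{ADG15} starts from a one-step inequality, which is
essentially~\eqref{eq:step} below. It unrolls this inequality from time zero
for the first assertion, and from the start of each block for the second. Both
times it uses the reverse inequality $E_{j+1}\geq\delta E_{j}$. The second time
it must also separate out the terms inherited from the previous block, and
estimate them by running the reverse inequality backwards. We keep the one-step
inequality, with a shorter derivation, and replace everything that follows it.

The closest later work is by Carson and Ma~\cite{CM26}, whose more general
model includes inconsistent reads and distributed memory. They construct a
decreasing modified error and show that it contracts over blocks of iterations,
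and our proof shares that outline. Their argument has five steps, beginning with
a martingale estimate for the missed updates and ending with an optimization of
the bound. In shared memory and with unit step-size, their theorem requires
$2(\sqrt{\rho\tau}+\rho\tau)<1$, where $\rho=\|\matA\|_{\infty}/n$ and $\tau$
bounds the delay. This means $\rho\tau<1-\sqrt{3}/2\approx0.134$, so it does not
contain the theorem of~\cite{ADG15}, which covers $\rho\tau<1/2$.
Coleman~\cite{Col26} adapts the framework of~\cite{ADG15} to residual-weighted
sampling, and obtains an analogue of the first assertion.

Two of our tools come from the optimization literature. Liu, Wright and
Sridhar~\cite{LWS14}, in their analysis of an asynchronous Kaczmarz method,
average the interaction of two updates over both random indices before
estimating it, and we do the same. Our potential adds to the error a linearly
weighted sum of recent squared steps. This is the Lyapunov function of Sun,
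Hannah and Yin~\cite[equation (2.6)]{SHY17}, and related constructions appear
in~\cite{PXYY16,CCT18}. General lemmas for the delayed recurrences that arise in
such analyses are given by Feyzmahdavian and Johansson~\cite{FJ21}, although we
do not need them. Our contribution is the averaging step~\eqref{eq:key}, and the
resulting reduction of the whole theorem to the synchronous recurrence. We have
not seen this step in earlier work.

\section{\label{sec:rgs}Synchronous Randomized Gauss-Seidel}

A step of randomized Gauss-Seidel picks a random entry of the residual and adds
it to the same entry of the iterate:
\[
\gamma_{j}=\db_{j}^{\top}(\bb-\matA\x_{j})\,,\qquad
\x_{j+1}=\x_{j}+\gamma_{j}\db_{j}\,.
\]
Its analysis rests on an observation of Leventhal and Lewis~\cite{LL10}.

\begin{lem}
\label{lem:gain}Let $\x$ be a random vector independent of $\db_{j}$, and let
$\rb=\bb-\matA\x$. Then
\[
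\Expect{(\db_{j}^{\top}\rb)^{2}}=\frac{1}{n}\Expect{\TNormS{\rb}}
\geq\mu\,\Expect{\ANormS{\x-\xs}}\,.
\]
\end{lem}

\begin{proof}
The equality follows from $\Expect{\db_{j}\db_{j}^{\top}}=\matI/n$, and the
inequality from $\rb=\matA(\xs-\x)$ and $\matA^{2}\succeq\lmin\matA$.
\end{proof}

A synchronous step lowers $\ANormS{\x_{j}-\xs}$ by exactly $\gamma_{j}^{2}$, so
the lemma gives $E_{j+1}\leq(1-\mu)E_{j}$. This is the recurrence that we will
recover in the presence of delays.

\section{\label{sec:model}The Asynchronous Iteration}

In the consistent read model of~\cite{ADG15}, writes are atomic and $\x_{j}$ is
the content of the shared memory after $j$ of them. Update $j$ is computed from
an iterate $\x_{k(j)}$ that is at most $\tau$ writes old, where $\tau\geq0$ is an
integer:
\begin{equation}
\begin{gathered}
\max\{0,j-\tau\}\leq k(j)\leq j\,,\\
\rb_{j}=\bb-\matA\x_{k(j)}\,,\qquad
\gamma_{j}=\db_{j}^{\top}\rb_{j}\,,\qquad
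\x_{j+1}=\x_{j}+\beta\gamma_{j}\db_{j}\,.
\end{gathered}
\label{eq:iteration}
\end{equation}
Here $\beta$ is the step-size. The sequence $k(0),k(1),\dots$ is independent of
the directions, and is otherwise arbitrary. None of our bounds depends on this
sequence, so we condition on it and treat it as fixed. Then $\rb_{j}$ is a
function of $\db_{0},\dots,\db_{k(j)-1}$.

\section{\label{sec:main}Convergence Bound with Unit Step-Size}

With $\rho=\|\matA\|_{\infty}/n$, assertions (a) and (b) below are the main
theorem of~\cite{ADG15}. This choice of $\rho$ is allowed, because no eigenvalue
exceeds an induced norm. Assertion (c) is a by-product of the proof.

\begin{thm}
\label{thm:main}Run iteration~\eqref{eq:iteration} with $\beta=1$ from any
$\x_{0}$. Let $\rho\geq\lmax/n$, and suppose that $\nu=1-2\rho\tau$ is positive.
Put
\[
T_{0}=\left\lceil\frac{\log(1/2)}{\log\delta}\right\rceil,\qquad
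T=T_{0}+\tau\,,\qquad
\chi=\frac{\rho\tau^{2}\lmax\delta^{-2\tau}}{n}\,.
\]
Then, for every integer $r\geq1$:
\begin{enumerate}
\item[(a)] If $m\geq T_{0}$, then
$\displaystyle E_{m}\leq\Bigl(1-\frac{\nu}{2\kappa}\Bigr)E_{0}$.
\item[(b)] If $m\geq rT$, then
$\displaystyle E_{m}\leq\Bigl(1-\frac{\nu}{2\kappa}\Bigr)
\Bigl(1-\frac{\nu\delta^{\tau}}{2\kappa}+\chi\Bigr)^{r-1}E_{0}$.
\item[(c)] If $m\geq r(T_{0}+2\tau)$, then
$\displaystyle E_{m}\leq\Bigl(1-\frac{\nu}{2\kappa}\Bigr)^{r}E_{0}$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $g_{j}=\Expect{\gamma_{j}^{2}}$. By Lemma~\ref{lem:gain},
\begin{equation}
g_{j}=\frac{1}{n}\Expect{\TNormS{\rb_{j}}}\geq\mu E_{k(j)}\qquad(j\geq0)\,.
\label{eq:gain}
\end{equation}
For $j<0$ set $g_{j}=0$ and $E_{j}=E_{0}$.

\medskip\noindent\textbf{A decreasing potential.}
Since $\matA(\x_{j}-\xs)=-\rb_{j}+\sum_{t=k(j)}^{j-1}\gamma_{t}\matA\db_{t}$,
expanding the square gives
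\begin{equation}
\ANormS{\x_{j+1}-\xs}=\ANormS{\x_{j}-\xs}-\gamma_{j}^{2}
+2\sum_{t=k(j)}^{j-1}\gamma_{j}\gamma_{t}\,\db_{j}^{\top}\matA\db_{t}\,.
\label{eq:expand}
\end{equation}
For $k(j)\leq t<j$, both $\rb_{j}$ and $\rb_{t}$ are functions of
$\db_{0},\dots,\db_{t-1}$. We may therefore average over $\db_{j}$ and $\db_{t}$
first:
\[
2\,\Expect{\gamma_{j}\gamma_{t}\,\db_{j}^{\top}\matA\db_{t}}
=2\,\Expect{\rb_{j}^{\top}(\db_{j}\db_{j}^{\top})\matA(\db_{t}\db_{t}^{\top})\rb_{t}}
=\frac{2}{n^{2}}\Expect{\rb_{j}^{\top}\matA\rb_{t}}
\leq\rho\,(g_{j}+g_{t})\,,
\]
where we used
$2\rb_{j}^{\top}\matA\rb_{t}\leq\lmax(\TNormS{\rb_{j}}+\TNormS{\rb_{t}})$. Hence,
for every integer $j$ (trivially for $j<0$),
\begin{equation}
E_{j+1}\leq E_{j}-g_{j}+\rho\sum_{i=1}^{\tau}(g_{j}+g_{j-i})\,.
\label{eq:step}
\end{equation}
Define
\[
V_{j}=E_{j}+\rho\sum_{i=1}^{\tau}(g_{j-1}+\dots+g_{j-i})\,,
\]
so that $V_{j}\geq E_{j}$, and $V_{j}=E_{0}$ for $j\leq0$. When $j$ increases by
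one, the $i$th summand changes by $g_{j}-g_{j-i}$. Adding these changes
to~\eqref{eq:step} gives
\begin{equation}
V_{j+1}\leq V_{j}-\nu g_{j}\,.
\label{eq:descent}
\end{equation}

\medskip\noindent\textbf{The synchronous recurrence.}
Fix an integer $a\geq-2\tau$. Let $j\geq a+2\tau$ and $k=k(j)$, so that
$a+\tau\leq k\leq j$, and put $S=g_{a}+\dots+g_{k-1}$. We have two bounds on
$V_{k}$:
\[
V_{k}\leq E_{k}+(1-\nu)S\qquad\text{and}\qquad V_{k}\leq V_{a}-\nu S\,.
\]
The first follows from the definition of $V_{k}$, as $\rho\tau\leq1-\nu$, and the
second from~\eqref{eq:descent}. In their average with weights $\nu$ and $1-\nu$,
the sum $S$ cancels:
\begin{equation}
V_{j}\leq V_{k}\leq\nu E_{k}+(1-\nu)V_{a}\,.
\label{eq:key}
\end{equation}
So the shifted potential $W_{j}=V_{j}-(1-\nu)V_{a}$ is at most $\nu E_{k(j)}$, and
\eqref{eq:descent} and~\eqref{eq:gain} yield
\[
W_{j+1}\leq W_{j}-\mu\nu E_{k(j)}\leq(1-\mu)W_{j}\,.
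\]
We iterate this from $W_{a+2\tau}\leq\nu V_{a}$. For every $\ell\geq0$ we get
\begin{equation}
V_{a+2\tau+\ell}\leq\bigl(1-\nu+\nu(1-\mu)^{\ell}\bigr)V_{a}
\leq\Bigl(1-\frac{\nu}{\kappa}(1-\delta^{\ell})\Bigr)V_{a}\,,
\label{eq:block}
\end{equation}
where the second inequality holds because
$1-(1-\mu)^{\ell}=\mu\sum_{i=0}^{\ell-1}(1-\mu)^{i}
\geq\mu\sum_{i=0}^{\ell-1}\delta^{i}=(1-\delta^{\ell})/\kappa$.

It remains to choose $a$ and $\ell$. We use that $\delta^{T_{0}}\leq1/2$, and that
$E_{m}\leq V_{m}\leq V_{j}$ whenever $m\geq j$.

\medskip\noindent\textbf{Proof of (a) and (c).}
For $\ell=T_{0}$ the last factor in~\eqref{eq:block} is at most
$1-\nu/(2\kappa)$. Taking $a=-2\tau$ gives $V_{T_{0}}\leq(1-\nu/(2\kappa))E_{0}$,
and hence (a). Letting $a$ run over the nonnegative multiples of $T_{0}+2\tau$
gives (c).

\medskip\noindent\textbf{Proof of (b).}
Let $z=\delta^{\tau}$. By Bernoulli's inequality,
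$0\leq1-z\leq\tau\lmax/n\leq\rho\tau<1/2$. Therefore $\tau<T_{0}$ and
$(1-z)^{2}/z\leq\chi$. For $\ell=T_{0}-\tau$ we then have
\[
2(1-\delta^{\ell})\geq2-\frac{1}{z}=z-\frac{(1-z)^{2}}{z}\geq z-\chi\,.
\]
As $\nu/(2\kappa)\leq1$, inequality~\eqref{eq:block} gives
$V_{a+T}\leq(1-\nu z/(2\kappa)+\chi)V_{a}$. Apply this for $a=T,\dots,(r-1)T$,
starting from $V_{T}\leq V_{T_{0}}\leq(1-\nu/(2\kappa))E_{0}$.
\end{proof}

\noindent\textbf{Discussion:}
\begin{itemize}
\item The proof never limits how fast the error can fall, and never bounds
$g_{j}$ by a multiple of the error. The first block and the later ones are
covered by the same inequality~\eqref{eq:block}. In~\cite{ADG15} the term $\chi$
pays for the updates that straddle two blocks. Here it only absorbs the
difference between $z$ and $2-1/z$, so that the bound takes its original form.

\item With $a=-2\tau$, the first inequality in~\eqref{eq:block} implies
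\[
E_{0}-E_{m}\geq\nu\bigl(1-(1-\mu)^{m}\bigr)E_{0}\qquad\text{for all }m\geq0\,.
\]
At all times, then, the asynchronous method has achieved at least a fraction
$\nu$ of the reduction that Section~\ref{sec:rgs} guarantees for the synchronous
one. For $\tau=0$ the two guarantees coincide.

\item Since $\lmax\geq1$, we have $\chi\geq(\tau/n)^{2}$. So the bound in (b) does
not decay with $r$ once $2\kappa\tau^{2}\geq n^{2}$. The authors of~\cite{ADG15}
obtain the factor $1-\nu/(2\kappa)$ in every block by synchronizing between
blocks, and they ask whether synchronization is really needed. By (c), the same
factor is obtained with no synchronization, at the cost of $2\tau<2T_{0}$ more
iterations per block. Under their stronger restriction on $\rho\tau$, Carson and
Ma~\cite{CM26} had already proved linear convergence without synchronization for
every $\kappa$.
\end{itemize}

\section{\label{sec:step}Convergence Bound with Other Step-Sizes}

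A small enough step-size compensates for any bounded delay~\cite{ADG15}. Our
argument shows this with only a change of coefficients.

\begin{thm}
\label{thm:step}Run iteration~\eqref{eq:iteration} with $\beta>0$ from any
$\x_{0}$. Let $\rho\geq\lmax/n$, and suppose that
$\nu=2\beta-\beta^{2}-2\rho\tau\beta^{2}$ is positive. Then assertions (a) and
(c) of Theorem~\ref{thm:main} hold with this value of $\nu$.
\end{thm}

\begin{proof}
In~\eqref{eq:expand}, the term $\gamma_{j}^{2}$ is now multiplied by
$2\beta-\beta^{2}$, and the sum by $\beta^{2}$. After replacing $\rho$ by
$\rho\beta^{2}$ in the definition of $V_{j}$, we obtain~\eqref{eq:descent} with
the new $\nu$. Moreover,
$1-\nu=(1-\beta)^{2}+2\rho\tau\beta^{2}\geq\rho\tau\beta^{2}$, so $0<\nu\leq1$ and
both bounds on $V_{k}$ remain valid. The derivation of~\eqref{eq:key},
\eqref{eq:block}, (a) and (c) is unchanged.
\end{proof}

\section{\label{sec:conclusions}Conclusions and Future Work}

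The main theorem of Avron, Druinsky and Gupta follows from the synchronous
recurrence, applied to a shifted potential. The delays enter in two places. They
scale the progress of a step by $\nu$, and they postpone the start of the
recurrence by $2\tau$ iterations.

We have not rederived the analogue of (b) that~\cite{ADG15} states for
$\beta<1$, nor the results there on inconsistent reads. Consistency is used twice
in our proof: in averaging the interaction of two updates, and
in~\eqref{eq:key}, where the vector that was read must be one of the iterates. It
would be interesting to know whether a similar cancellation can shorten the
analysis of the more general model of~\cite{CM26}.

\end{document}
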